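\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\wu}{\omega^{\mathrm{u}}}
\newcommand{\kmin}{\kappa_{\min}}
\newcommand{\kmax}{\kappa_{\max}}
\newcommand{\afm}{\mathrm{afm}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\adj}{adj}

\title{Latency, Grounded Resistance and Control Performance\\ for bittide Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lall, Ca\c{s}caval, Izzard and Spalink showed that, at zero latency, the $L_2$
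performance of a linear model of bittide synchronization under
proportional-integral control is given by resistance distances. We extend this
result to constant latencies that may differ between links and between
directions, for a network that starts from a common frequency. We assume that
the largest mean latency of an edge is a fraction $\rho<1$ of the worst-case
delay margin for the given gains and maximum degree. For frequency errors of
zero mean, the squared norm of the buffer occupancy is at most $1/(1-\rho)$
times its zero-latency value, and no smaller function of $\rho$ has this
property. If every node has an edge of positive latency, we also bound
performance above and below using the same resistor network with each node
connected to ground. The resulting worst-case bound, unlike the zero-latency
formula, does not grow with the number of nodes. Finally, for a fixed network
with some latency, fast sampling and small relative frequency errors, we prove
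that the sampled and quantized frame model stays close to the linear model for
all time.
\end{abstract}

\section{Introduction}

This paper concerns the effect of link latency on the control of bittide
systems. A bittide system gives the machines of a network a shared logical
time. On each tick of its own oscillator, a machine sends one frame to every
neighbor and takes one frame from each of its receive buffers. A buffer
therefore fills when the sender is the faster of the two machines. Each
machine uses its buffer occupancies to steer its oscillator, with the aim of
keeping the buffers near their midpoints.

Lall, Ca\c{s}caval, Izzard and Spalink~\cite{res} analyzed
proportional-integral (PI) control of this mechanism, with proportional gain
$a$ and scaled integral gain $b$. They neglected latency, sampling,
computation delay, quantization, and the dependence of each integrator on its
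local clock. For the remaining linear system they proved stability and
\begin{equation}\label{eq:old}
  \norm{\delta}^2=\frac{u^\tp L^\dagger u}{2ab},
  \qquad
  \norm{\omega-\omega^{\mathrm{ss}}}^2=b\,\norm{\delta}^2 .
\end{equation}
Here $\delta$ is the relative buffer occupancy, $\omega-\omega^{\mathrm{ss}}$
is the deviation of the frequencies from their limit, $u$ is the vector of
oscillator errors, and $L$ is the graph Laplacian. They left open whether the
neglected effects are small.

Our focus is the same system with a separate latency on every directed link,
started from a common frequency. In general this system does not split into
Laplacian modes. Let $\rho$ be the ratio of the largest mean latency of an
edge to the worst-case delay margin, defined in~\eqref{eq:margin}. For all
$\rho<1$ we prove the following.
\begin{enumerate}
\item If $u$ has zero mean, latency multiplies $\norm{\delta}^2$ by at most
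  $1/(1-\rho)$. This factor is the best possible function of $\rho$
  (Theorem~\ref{thm:occ}).
\item Latency also damps the slow modes. Performance is bounded on both sides
  by replacing $L^\dagger$ with $(L+\frac{b\kappa}{a}I)^{-1}$, where $\kappa$
  is the largest or the smallest total latency at a node, assumed positive.
  The factors in these bounds tend to one with the latency, uniformly in the
  number of nodes (Theorems~\ref{thm:ground} and~\ref{thm:freq}). On large
  graphs~\eqref{eq:old} can be too large by an arbitrary factor.
\item For a fixed network with some latency, the other neglected effects cause
  an error that is bounded for all time, provided that sampling is fast and
  the relative frequency errors are small (Theorem~\ref{thm:afm}). The
  constants in this last result depend on the network.
\end{enumerate}
For $u$ of zero mean, the bounds reduce to the equalities~\eqref{eq:old} as the
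latencies tend to zero.

\paragraph{Prior work.}
The abstract frame model of bittide is due to~\cite{bms}, and the closest
work to ours is~\cite{res}. A later paper~\cite{center} centers the buffers
without integral action, in a model without latency. Lall and
Spalink~\cite{occ} allow arbitrary latencies, and compute the steady state of
the fluid model under proportional control. Neither gives transient norms for
PI control with latency.

Our linear model is a second-order consensus system in which only the
neighbors' states are delayed. Its stability has been studied extensively. For
a uniform delay and degree-normalized weights, Cepeda-Gomez and
Olgac~\cite{cgo,cg} found the worst-case delay margin, and observed that the
delay brings the common velocity to zero. Frequency-domain conditions for
unequal delays are given by Lestas and Vinnicombe~\cite{lv} and by M\"unz,
Papachristodoulou and Allg\"ower~\cite{munz}. Theorem~\ref{thm:stab} is an
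explicit condition of this kind. We prove it for completeness and do not count
it as a contribution.

Performance formulae for delayed consensus networks have been obtained by
diagonalization when there is one common delay, which also acts on a node's own
state~\cite{gssm,bjs}. The authors of~\cite{gssm} point to unequal delays as a
difficult case. Quadratic costs of scalar delay systems can be evaluated by
classical methods~\cite{marshall}, and our extremal example is of this type.
Bamieh et al.~\cite{bjmp} showed that absolute feedback improves the scaling of
performance with network size. Theorem~\ref{thm:ground} shows that latency has
a similar effect. Our proofs replace diagonalization by dispersion relations
of the classical Poisson and Kramers--Kronig type.

\section{Modeling}

The network is a connected undirected graph with $n\ge2$ nodes, $m$ edges and
Laplacian $L$. Node $i$ has degree $d_i$, and $d=\max_i d_i$. An edge
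$e=\{i,j\}$ consists of two links, and the link $j\to i$ has constant latency
$l_{ji}\ge0$. Define
\[
  \tau_e=\frac{l_{ij}+l_{ji}}2,\qquad
  \tau=\max_e\tau_e,\qquad
  \kappa_i=\sum_{e\ni i}\tau_e,\qquad
  \Lambda=\sum_i\kappa_i=\sum_{j\to i}l_{ji}.
\]
The smallest and largest $\kappa_i$ are $\kmin$ and $\kmax$. We assume
$\Lambda>0$ throughout, since the case $\Lambda=0$ is that of~\cite{res}. We
write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}$ for the norm of
$L_2[0,\infty)$.

\paragraph{The abstract frame model.}
In the model of~\cite{bms}, node $i$ has clock phase $\theta_i$ and frequency
$\omega_i=\dot\theta_i$. The buffer at the end of link $j\to i$ holds
\[
  \beta_{ji}(t)=\floor{\theta_j(t-l_{ji})}-\floor{\theta_i(t)}+\lambda_{ji}
\]
frames, where $\lambda_{ji}$ is constant. Let
$\bar\beta_{ji}(t)=\beta_{ji}(t)-\beta_{ji}(0)$, and let
$r_i=\sum_j\bar\beta_{ji}$, summed over the neighbors of $i$. The sampling
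period is $p\ge1$ local ticks and the computation delay is $p'\in[0,p)$ local
ticks. For $k\ge0$, define times $t_i^k$ and $s_i^k$ by
\[
  \theta_i(t_i^k)=\theta_i(0)+kp,\qquad \theta_i(s_i^k)=\theta_i(0)+kp+p'.
\]
Node $i$ measures $r_i^k=r_i(t_i^k)$ and computes a correction $c_i^k$. Its
frequency is the uncorrected frequency $\wu_i$ on $[0,s_i^0)$, and is
$\wu_i+c_i^k$ on $[s_i^k,s_i^{k+1})$.

\paragraph{Initial conditions.}
With latency, the model needs a history. We assume that all clocks run at a
common frequency $\omega^0>0$ before time zero, and we call
\[
  u=\wu-\omega^0\one
\]
the frequency error. Thus we study the response of a synchronized network to an
arbitrary step in its oscillators. The condition $\one^\tp u=0$ says that
$\omega^0$ is the average of $\wu$. At zero latency the history plays no role,
so neither condition is then a restriction.

Some assumption on the history is needed. Ignoring quantization, suppose that
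node $i$ runs at frequency $h_i$ before time zero, and that all frequencies
converge to $\bar\omega$. Then $\bar\beta_{ij}+\bar\beta_{ji}$ converges to
$l_{ij}(h_i-\bar\omega)+l_{ji}(h_j-\bar\omega)$. The $L_2$ norm of the
occupancy is infinite unless this limit vanishes on every edge.

\section{Proportional-integral control}

Fix gains $a>0$ and $b>0$. The sampled PI controller is
\begin{equation}\label{eq:pi}
  c_i^k=a\,r_i^k+\frac{bp}{\omega^0}\sum_{k'<k}r_i^{k'} .
\end{equation}
We first make all the approximations of~\cite{res} except that of zero
latency, and we remove them in Section~\ref{sec:afm}. With
$x(t)=\theta(t)-\theta(0)-\omega^0t\one$, the resulting linear model is
\begin{equation}\label{eq:lin}
  \dot x(t)=u+a\,r(t)+b\int_0^t r,\qquad
  \bar\beta_{ji}(t)=x_j(t-l_{ji})-x_i(t),\qquad
  r_i=\sum_j\bar\beta_{ji},
\end{equation}
for $t\ge0$, with $x(t)=0$ for $t\le0$. The frequency deviation is
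$\omega-\omega^0\one=\dot x$. The two buffers on an edge no longer mirror each
other, so we let $\delta\in\R^{2m}$ have entries $\bar\beta_{ji}/\sqrt2$. At
zero latency this vector has the same norm as the $\delta$ of~\cite{res}.

Let $M(s)$ have entries $M_{ii}=d_i$, $M_{ij}=-e^{-sl_{ji}}$ for neighbors
$i,j$, and zero otherwise. Then $M(0)=L$, and the Laplace transform of $x$
satisfies
\begin{equation}\label{eq:lap}
  \Delta(s)\hat x(s)=u,\qquad \Delta(s)=s^2I+(as+b)M(s).
\end{equation}
We measure latency on the scale given by
\begin{equation}\label{eq:margin}
  \Omega=\sqrt{2bd},\qquad
  \psi=\arctan\frac{a\Omega}{b},\qquad
  \tau^*=\frac{2\psi}{\Omega},\qquad
  \rho=\frac{\tau}{\tau^*}.
\end{equation}
The margin $\tau^*$ depends on the graph only through $d$. Since
$0<\psi<\pi/2$, we have
\begin{equation}\label{eq:conv}
  \frac{b\tau}{a}=\frac{2\rho\psi}{\tan\psi}\le2\rho,\qquad
  \frac{b\tau}{a\cos\psi}=\frac{2\rho\psi}{\sin\psi}\le\pi\rho,\qquad
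  ad\tau=\rho\psi\tan\psi .
\end{equation}

\section{System Behavior}

All proofs are deferred to the Appendix. Until Section~\ref{sec:afm}, every
statement refers to the linear model~\eqref{eq:lin}. By the \emph{alternating
example} we mean a regular bipartite graph, with every latency equal to $\tau$,
and with $u_i=1$ on one side of the graph and $u_i=-1$ on the other.

\begin{thm}\label{thm:stab}
  If $\rho<1$, the only zero of $\det\Delta$ with $\re s\ge0$ is a simple zero
  at the origin, and
  \[
    x(t)\to\frac{\one^\tp u}{b\Lambda}\one,\qquad
    \omega(t)\to\omega^0\one,\qquad \delta(t)\to0
  \]
  exponentially. In the alternating example with $\rho=1$, we have
  $\det\Delta(\ii\Omega)=0$.
\end{thm}

Thus $\rho<1$ is the whole range of latencies on which stability is guaranteed
for all graphs of maximum degree $d$.

\subsection{Performance and Resistance Distance}

The first performance result holds throughout this range.

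\begin{thm}\label{thm:occ}
  If $\rho<1$ and $\one^\tp u=0$, then
  \[
    \norm{\delta}^2\le\frac1{1-\rho}\cdot\frac{u^\tp L^\dagger u}{2ab}.
  \]
  In the alternating example with $\rho<1$,
  \begin{equation}\label{eq:alt}
    \norm{\delta}^2=\Bigl(1-\frac{\tan\rho\psi}{\tan\psi}\Bigr)^{-1}
      \frac{u^\tp L^\dagger u}{2ab},\qquad
    \norm{\omega-\omega^0\one}^2=(1+\tan\psi\tan\rho\psi)\,b\norm{\delta}^2 .
  \end{equation}
  For each $\rho\in(0,1)$, the factor $1/(1-\rho)$ is therefore the smallest
  that is valid for all gains.
\end{thm}

The second result gives bounds on both sides and allows any $u$. For
$\kappa>0$ define
\[
  \Gamma(\kappa)=\frac1{2ab}\,u^\tp\Bigl(L+\frac{b\kappa}{a}I\Bigr)^{-1}u,
  \qquad\text{and let}\qquad
  J=\norm{\delta}^2+\frac{(\one^\tp u)^2}{2b^2\Lambda}.
\]
When $u$ has zero mean, $J$ is simply $\norm{\delta}^2$.

\begin{thm}\label{thm:ground}
  If $\rho<1$, then
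  \[
    J\ge\frac{\Gamma(\kmax)}{1+\rho}.
  \]
  If also $\kmin>0$, then
  \[
    J\le C_\rho\,\Gamma(\kmin),
  \]
  where one may always take $C_\rho=30/(1-\rho)^2$, and one may take
  $C_\rho=1/(1-5\rho)$ if $\rho<1/5$.
\end{thm}

The third result transfers all of these bounds to the frequency deviation.

\begin{thm}\label{thm:freq}
  If $\rho<1$, then
  \[
    \frac{bJ}{1+a\kmax}\le\norm{\omega-\omega^0\one}^2\le(1+ad\tau)^2\,bJ .
  \]
\end{thm}

The exponent $2$ cannot be lowered. As $\rho\to1$ in~\eqref{eq:alt}, the ratio
$\norm{\omega-\omega^0\one}^2/(bJ)$ tends to $1+\tan^2\psi$, while $ad\tau$
tends to $\psi\tan\psi$, and $\psi$ may be arbitrarily close to $\pi/2$.

\paragraph{The effect of the latency.}
Place a unit resistor on every edge of the graph, and join every node to ground
by a conductance $b\kappa/a$. Then $2ab\,\Gamma(\kappa)$ is the power
dissipated when the currents $u$ are injected. The quantity
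$u^\tp L^\dagger u$ in~\eqref{eq:old} is the power without the ground
connections. If all $\kappa_i$ are equal, the grounded circuit determines $J$
up to a factor $1+O(\rho)$, with an absolute constant. The individual latencies
need not be equal or symmetric for this.

Let $\lambda_2$ be the smallest positive eigenvalue of $L$. For nonzero $u$ of
zero mean, Theorems~\ref{thm:occ} and~\ref{thm:ground} give
\begin{equation}\label{eq:valid}
  \frac1{(1+\rho)\bigl(1+b\kmax/(a\lambda_2)\bigr)}
  \le\frac{2ab\,\norm{\delta}^2}{u^\tp L^\dagger u}\le\frac1{1-\rho}.
\end{equation}
So the zero-latency occupancy formula is accurate when $\rho\ll1$ and
$b\kmax\ll a\lambda_2$. The ring example below shows that the first of these
conditions is not enough.

\paragraph{The effect of the graph.}
At zero latency, an extra edge never worsens performance~\cite{res}. This fails
with latency, as it does for first-order consensus~\cite{gssm}. Take the
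alternating example on $K_{d,d}$ with $d\ge3$, and let $\tau$ increase to
$\tau^*$. Both norms diverge by~\eqref{eq:alt}. On a Hamiltonian cycle of the
same graph they remain bounded, because $\tau^*$ is strictly decreasing in $d$.

\subsection{Two Perturbed Nodes}

Let $u=\alpha(e_i-e_j)$, so that $u^\tp L^\dagger u=\alpha^2R_{ij}$, where
$R_{ij}$ is the resistance distance. We use the values $a=2\times10^{-8}$,
$b=10^{-15}$ and $l_{ji}=5000$ from~\cite{res}. On the $4\times6$ mesh
considered there, $\rho\approx2.1\times10^{-4}$ and $\lambda_2=2-\sqrt3$. With
our initial conditions, \eqref{eq:valid} and Theorem~\ref{thm:freq} show that
both norms are within $0.5\%$ of the values given by~\eqref{eq:old}.

Now let $i$ and $j$ be opposite nodes of a ring of even length $n$. Then
$R_{ij}=n/4$, whereas solving the grounded circuit gives
\[
  2ab\,\Gamma(2\tau)=\alpha^2\,\frac{\tanh(n\zeta/4)}{\sinh\zeta},
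  \qquad \cosh\zeta=1+\frac{b\tau}{a}.
\]
Here $\rho\approx1.8\times10^{-4}$, so this expression equals
$2ab\norm{\delta}^2$ to within $0.1\%$ for every $n$. For $n=10^4$ its value
is about $44.7\alpha^2$, while~\eqref{eq:old} predicts $2500\alpha^2$.

\subsection{Worst-Case Frequencies}

At zero latency, the maximum of $\norm{\delta}^2$ over $|u|\le1$ is
$1/(2ab\lambda_2)$, which is unbounded on growing rings and meshes. For
$\rho<1$ and $\kmin>0$, Theorem~\ref{thm:ground} replaces this by
\[
  \frac1{2b(1+\rho)(a\lambda_2+b\kmax)}
  \le\max_{|u|\le1,\ \one^\tp u=0}\norm{\delta}^2
  \le\frac{C_\rho}{2b(a\lambda_2+b\kmin)} .
\]
Moreover, for every $u$,
\[
  \norm{\delta}^2\le\frac{C_\rho\,|u|^2}{2b^2\kmin},\qquad
  \norm{\omega-\omega^0\one}^2\le\frac{C_\rho(1+ad\tau)^2\,|u|^2}{2b\kmin}.
\]
The coefficients of $|u|^2$ depend only on the gains, $d$, $\tau$ and $\kmin$.

\subsection{Sampling, Quantization and Local Clocks}\label{sec:afm}

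We now compare~\eqref{eq:lin} with the abstract frame model under the
controller~\eqref{eq:pi}. Signals of the latter carry the superscript $\afm$.

\begin{thm}\label{thm:afm}
  Fix the graph, the latencies and the gains, with $\Lambda>0$ and $\rho<1$.
  There are constants $C,\gamma,\epsilon_0>0$, depending only on these, such
  that if
  \[
    \epsilon=\frac{ap+|u|}{\omega^0}\le\epsilon_0,
  \]
  then the abstract frame model has a solution for all $t\ge0$, its
  frequencies stay in $[\omega^0/2,3\omega^0/2]$, and
  \[
    |\delta^{\afm}(t)-\delta(t)|+|\omega^{\afm}(t)-\omega(t)|
    \le C\bigl(1+\epsilon|u|e^{-\gamma t}\bigr)\qquad\text{for all }t\ge0 .
  \]
\end{thm}

The constant term comes from quantization. Since it does not decay, we compare
norms on a finite interval. The $L_2[0,t_1]$ norm of $\delta^{\afm}$ differs
from $\norm{\delta}$ by $O(\sqrt{t_1}+\epsilon|u|+|u|e^{-\gamma t_1})$, and the
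same holds for the frequency deviation. For $|u|\ge2$ and
$t_1=\gamma^{-1}\log|u|$, this error is $O(\sqrt{\log|u|}+\epsilon|u|)$,
whereas the norms are homogeneous of degree one in $u$. In this sense
Theorems~\ref{thm:occ}--\ref{thm:freq} describe the abstract frame model when
$\epsilon$ is small and the transient involves many frames.

\section{Conclusions}

For a bittide network started from a common frequency, resistance continues to
control the performance of PI control up to the worst-case delay margin. For
errors of zero mean, latency increases the squared occupancy norm by a factor
of at most $1/(1-\rho)$. It also grounds the resistor network, and so limits
the response of large graphs. We have not treated time-varying latencies or
starts from unequal frequencies, and we have not shown that the constants in
Theorem~\ref{thm:afm} can be chosen independently of the size of the network.

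\section*{Appendix: Proofs}

We begin with an edge-by-edge description of $M$ on the imaginary axis. For
real $\nu\ne0$ and $v\in\mathbb{C}^n$, define real numbers $N,P,Q$ by
\[
  N=|v|^2,\qquad v^*M(\ii\nu)v=P+\ii\nu Q .
\]
Expanding the squares, and applying the Cauchy--Schwarz inequality at each
node, gives
\begin{equation}\label{eq:disk}
  P=\frac12\sum_{j\to i}|e^{-\ii\nu l_{ji}}v_j-v_i|^2,\qquad
  |M(\ii\nu)v|^2\le2dP .
\end{equation}
For an edge $e=\{i,j\}$ let
\[
  X_e^\pm=\tfrac12\bigl|v_i\pm e^{-\ii\nu(l_{ji}-l_{ij})/2}v_j\bigr|^2,
  \qquad z_e=|\nu|\tau_e/2 .
\]
The contribution of $e$ to $v^*M(\ii\nu)v$ is
$X_e^+(1-e^{-\ii\nu\tau_e})+X_e^-(1+e^{-\ii\nu\tau_e})$. Writing
$\sinc z=(\sin z)/z$, we obtain
\begin{equation}\label{eq:PQ}
  P=2\sum_e\bigl(X_e^+\sin^2z_e+X_e^-\cos^2z_e\bigr),\qquad
  Q=\sum_e\tau_e\sinc(2z_e)\,(X_e^+-X_e^-).
\end{equation}
Since $X_e^++X_e^-=|v_i|^2+|v_j|^2$, we also have
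\begin{equation}\label{eq:sums}
  \sum_e(X_e^++X_e^-)\le dN,\qquad
  \kmin N\le\sum_e\tau_e(X_e^++X_e^-)\le\kmax N,\qquad
  |Q|\le\kmax N .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Suppose that $\Delta(\ii\nu)v=0$ with $\nu>0$ and $|v|=1$. Then
$M(\ii\nu)v=\nu^2v/(b+\ii a\nu)$, so
\[
  P=\frac{b\nu^2}{b^2+a^2\nu^2}>0,\qquad Q=-\frac ab P,\qquad
  |M(\ii\nu)v|^2=\frac{\nu^2}{b}P .
\]
By~\eqref{eq:disk}, $\nu\le\Omega$. Hence $\nu\tau/2=(\rho\nu/\Omega)\psi<\psi$.
Now~\eqref{eq:PQ} and convexity of the tangent give
\[
  -\nu Q\le\tan(\nu\tau/2)\,P\le\frac{\rho\nu}{\Omega}(\tan\psi)P
  =\rho\,\frac{a\nu}{b}P,
\]
which contradicts $Q=-aP/b$. By conjugation, $\det\Delta$ has no nonzero
imaginary zeros.

Next multiply all latencies by $\eta\in[0,1]$, and let $\chi_\eta(s)$ be the
resulting entire function $s^{-1}\det\Delta(s)$. Its zeros with $\re s\ge0$
satisfy $|s|^2\le2d|as+b|$, so they lie in a fixed compact set. None is real
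and positive, because $\Delta(s)$ is strictly diagonally dominant for $s>0$. By
the matrix-tree theorem $\adj L=\mathcal T\one\one^\tp$, where $\mathcal T>0$
is the number of spanning trees. Jacobi's formula then gives
$\chi_\eta(0)=b^n\mathcal T\eta\Lambda$. Thus for $\eta>0$ there are no zeros
on the imaginary axis.

We have $\chi_0(s)=s\prod_{k\ge2}(s^2+a\lambda_ks+b\lambda_k)$, where the
$\lambda_k$ are the positive eigenvalues of $L$. Its only zero with
$\re s\ge0$ is a simple zero at the origin. For small $\eta>0$, Rouch\'e's
theorem shows that $\chi_\eta$ has exactly one zero in a small disk about the
origin, and no other zero with $\re s\ge0$. That zero is real by symmetry, and
so it is negative. No zero crosses the imaginary axis as $\eta$ increases, and
therefore $\chi_1$ has no zero with $\re s\ge0$.

With $\xi=u+b\int_0^tr$, the model is the retarded equation $\dot x=\xi+ar$,
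$\dot\xi=br$, whose characteristic function is $\det\Delta$. If the only
characteristic root of a linear retarded equation with $\re s\ge0$ is a simple
root at zero, then every solution converges exponentially to a
constant~\cite[Chapter~7]{hale}. The limit of $x$ is the residue of
$\Delta^{-1}u$ at zero, which is
$\adj(bL)u/\chi_1(0)=\one\one^\tp u/(b\Lambda)$. Hence $\delta$ and $r$ decay
exponentially. By the equations, so do $\dot x$, $\dot r$ and $\ddot x$.

In the alternating example $M(s)u=d(1+e^{-s\tau})u$. If $\rho=1$ then
$(b+\ii a\Omega)(1+e^{-\ii\Omega\tau})=2b$, and so $\Delta(\ii\Omega)u=0$.
\end{proof}

From now on $\rho<1$, and $N,P,Q$ are the functions of $\nu$ obtained by taking
$v=\hat x(\ii\nu)$. Write $\av{\,\cdot\,}=\frac1{2\pi}\int_\R(\cdot)\,d\nu$ and
$V=\norm{\omega-\omega^0\one}^2$. By Parseval's theorem and~\eqref{eq:disk},
\[
  \av{\nu^2N}=V,\qquad \av{P}=\norm{\delta}^2\le J .
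\]
The functions $\nu^2P$ and $\nu^2Q$ are integrable by~\eqref{eq:PQ}
and~\eqref{eq:sums}. For $\sigma>0$ define
\[
  F(\sigma)=u^\tp\Bigl(\frac{\sigma^2}{a\sigma+b}I+M(\sigma)\Bigr)^{-1}u .
\]
The following identities take the place of the Lyapunov equations
in~\cite{res}.

\begin{lem}\label{lem:id}
  We have
  \begin{align}
    bJ&=V+a\av{\nu^2Q},\label{eq:i1}\\
    \av{\nu^2P}&=b\norm{r}^2\le\Omega^2\norm{\delta}^2,\label{eq:i2}\\
    bV+\tfrac a2|u|^2&=b^2J+a^2\av{\nu^2P},\label{eq:i3}
  \end{align}
  and consequently $V\le bJ/\cos^2\psi$. For $0<\mu<1$ and
  $\sigma=(b/a)\sqrt\mu$,
  \begin{equation}\label{eq:master}
    J=\frac{F(\sigma)}{2ab}+\frac ba\av{\frac{\nu^2}{\nu^2+\sigma^2}\,\Phi_\mu},
    \qquad \Phi_\mu=\frac\mu aN-(1-\mu)Q .
  \end{equation}
  If $\one^\tp u=0$, then
  \begin{equation}\label{eq:master0}
    \norm{\delta}^2=\frac{u^\tp L^\dagger u}{2ab}-\frac ba\av{Q}.
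  \end{equation}
\end{lem}

\begin{proof}
Let $\phi$ be real, continuous and exponentially decaying on $[0,\infty)$, with
Laplace transform $\hat\phi$. Then $\re\hat\phi(\ii\nu)$ is the Fourier
transform of $\frac12\phi(|t|)$. When it is integrable, Fourier inversion and
Parseval's theorem give
\begin{equation}\label{eq:poisson}
  \av{\re\hat\phi}=\tfrac12\phi(0),\qquad
  \av{\frac{\sigma\re\hat\phi}{\nu^2+\sigma^2}}=\tfrac12\hat\phi(\sigma).
\end{equation}
Put $f(s)=u^\tp\hat x(s)$ and $c=(\one^\tp u)^2/(b\Lambda)$, so that
$J=\av{P}+c/(2b)$. We apply~\eqref{eq:poisson} to $u^\tp x-c$ and to
$u^\tp\dot x$. Their initial values are $-c$ and $|u|^2$, and their transforms
are $f-c/s$ and $sf$. By~\eqref{eq:lap},
\[
  \overline{f(\ii\nu)}=\hat x^*\Delta\hat x=-\nu^2N+(b+\ii a\nu)(P+\ii\nu Q).
\]
The real parts of the two transforms on the imaginary axis are therefore
\[
  A=bP-\nu^2(N+aQ),\qquad B=\nu^2(aP+bQ).
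\]
Both are integrable, so
\[
  \av{A}=-\frac c2,\qquad \av{B}=\frac{|u|^2}2,\qquad
  \av{\frac{\sigma^2A}{\nu^2+\sigma^2}}=\frac{\sigma f(\sigma)-c}2,\qquad
  \av{\frac{B}{\nu^2+\sigma^2}}=\frac{f(\sigma)}2 .
\]
The first equation is~\eqref{eq:i1}. Eliminating $\av{\nu^2Q}$ between the
first two gives~\eqref{eq:i3}. Adding $a$ times the third to $b$ times the
fourth gives~\eqref{eq:master}, because $(a\sigma+b)f(\sigma)=F(\sigma)$ and
\[
  a\sigma^2A+bB=ab(\nu^2+\sigma^2)P-b^2\nu^2\Phi_\mu .
\]

Since $\hat r=-M\hat x$ and $r(0)=0$, Parseval's theorem and integration by
parts give
\[
  \av{\nu^2P}=-\int_0^\infty\dot x^\tp\dot r
  =\int_0^\infty(a\dot r+br)^\tp r=b\norm{r}^2 .
\]
By~\eqref{eq:disk}, $\norm{r}^2\le2d\norm{\delta}^2$, which
proves~\eqref{eq:i2}. Then~\eqref{eq:i3} gives
$bV\le(b^2+a^2\Omega^2)J=b^2J/\cos^2\psi$.

If $\one^\tp u=0$ then $x$ decays exponentially, so $N$ and $Q$ are integrable.
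Also $bL\hat x(0)=u$, so $F(\sigma)\to u^\tp L^\dagger u$ as $\sigma\to0$.
Letting $\mu\to0$ in~\eqref{eq:master} gives~\eqref{eq:master0} by dominated
convergence.
\end{proof}

To reach the full range $\rho<1$, we need an estimate of $Q$ that is tight at
the frequency where stability is lost. It rests on the next inequality.

\begin{lem}\label{lem:trig}
  There are constants $\alpha_1>0$ and $\alpha_3\ge(2/\pi)^3$, depending on
  $\psi$, such that
  \[
    \sin z\le\alpha_1z\cos z+\alpha_3z^3\qquad\text{for }0\le z\le\pi/2,
  \]
  with equality at $z=\psi$.
\end{lem}

\begin{proof}
Let $h_1=3\sin z-z\cos z$ and $h_2=z^2\sin z+2z\cos z$. Both vanish at zero. On
$(0,\pi/2)$ we have $h_2'=(2+z^2)\cos z>0$, and
\[
  \frac{h_1'}{h_2'}=1+\frac{z^2}{2+z^2}\Bigl(\frac{\tan z}{z}-1\Bigr)
\]
is positive and increasing. The ratio $h_1(z)/h_2(z)$ is the average of this
function over $[0,z]$ with weight $h_2'$, so it too is positive and increasing.
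Take $\alpha_1=h_1(\psi)/h_2(\psi)$. The function
$(\sin z-\alpha_1z\cos z)/z^3$ has derivative $(\alpha_1h_2-h_1)/z^4$, so its
maximum on $(0,\pi/2]$ is at $\psi$. Let $\alpha_3$ be this maximum. Evaluating
the function at $\pi/2$ shows that $\alpha_3\ge(2/\pi)^3$.
\end{proof}

The expression for $Q$ in~\eqref{eq:PQ} has $2m$ terms, one for each
$X_e^\pm$. Let $Q_-$ be the sum of the absolute values of the negative terms.
Then $Q_-\ge0$ and $-Q\le Q_-$.

\begin{lem}\label{lem:Q}
  We have $\av{Q_-}\le(a/b)\rho J$ and $\av{\nu^2Q_-}\le d\tau\sqrt{bJV}$.
\end{lem}

\begin{proof}
Index the terms by $k=(e,\pm)$. Let $Y_k=|\sin z_e|$ for the sign $+$, and
$Y_k=|\cos z_e|$ for the sign $-$. Then $P=2\sum_kX_kY_k^2$. By the
Cauchy--Schwarz inequality and~\eqref{eq:sums},
$2\sum_kX_kY_k\le\sqrt{2dNP}$. We claim that if term $k$ is negative, then
\[
  |\sinc(2z_e)|=\frac{|\sin z_e\cos z_e|}{z_e}
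  \le Y_k\min\{1,\ \alpha_1Y_k+\alpha_3z_e^2\}.
\]
If $z_e\le\pi/2$, a negative term must have the sign $-$. Then $Y_k=\cos z_e$,
and the claim follows from $\sin z_e\le z_e$ and Lemma~\ref{lem:trig}. If
$z_e>\pi/2$, the left side is at most $Y_k/z_e$, and
$1/z_e\le\min\{1,\alpha_3z_e^2\}$. This proves the claim. Summing over $k$ and
using $\tau_e\le\tau$ gives
\begin{equation}\label{eq:Qm}
  Q_-\le\frac\tau2\sqrt{2dNP},\qquad
  Q_-\le\alpha_1\frac\tau2P+\alpha_3\Bigl(\frac\tau2\Bigr)^3\nu^2\sqrt{2dNP}.
\end{equation}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:id},
\[
  \av{\nu^2\sqrt{2dNP}}\le\sqrt{2dV\av{\nu^2P}}\le2d\sqrt{bJV}
  \le\frac{\Omega^2J}{\cos\psi}.
\]
The bound on $\av{\nu^2Q_-}$ now follows from the first inequality
in~\eqref{eq:Qm}. Since $\Omega\tau/2=\rho\psi$, the second gives
\[
  \av{Q_-}\le\frac{\alpha_1\rho\psi\cos\psi+\alpha_3\rho^3\psi^3}{\Omega\cos\psi}\,J
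  \le\frac{\rho\sin\psi}{\Omega\cos\psi}\,J=\frac ab\,\rho J,
\]
where we used $\rho^3\le\rho$ and the equality case of Lemma~\ref{lem:trig}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:occ}]
Here $J=\norm{\delta}^2$. Equation~\eqref{eq:master0} and Lemma~\ref{lem:Q}
give $J\le u^\tp L^\dagger u/(2ab)+\rho J$, which is the stated bound.

In the alternating example $\one^\tp u=0$, and $\hat x$ is a scalar multiple of
$u$. With $z=\nu\tau/2$ and $f=u^\tp\hat x$, we have
\[
  P=2dN\cos^2z,\qquad \nu Q=-2dN\sin z\cos z,\qquad
  \re\bigl(e^{-\ii z}f(\ii\nu)\bigr)=(\Omega^2-\nu^2)N\cos z .
\]
Let $T=\Omega^{-1}\tan\rho\psi$ and
\[
  h(s)=d\,\frac{T(1+e^{-s\tau})-(1-e^{-s\tau})/s}{s^2+\Omega^2},
  \quad\text{so that}\quad
  h(\ii\nu)=2d\,e^{-\ii z}\,\frac{T\cos z-(\sin z)/\nu}{\Omega^2-\nu^2}.
\]
Then $\re(hf)=TP+Q$ on the imaginary axis. The numerator of $h$ vanishes at
$\pm\ii\Omega$, so $h$ is entire. Thus $hf$ is analytic on $\re s\ge0$ and is
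$O(|s|^{-4})$ there, and Cauchy's theorem gives $\av{hf}=0$. Hence
$\av{Q}=-TJ$, and~\eqref{eq:master0} becomes
\[
  2b(a-bT)J=u^\tp L^\dagger u .
\]
This is the first formula in~\eqref{eq:alt}, since
$bT/a=\tan\rho\psi/\tan\psi$. Because $Lu=2du$, it also gives
$|u|^2=2\Omega^2(a-bT)J$. All buffers at a node have the same offset, so
equality holds in~\eqref{eq:i2}. Substitution in~\eqref{eq:i3} yields
$V=(b+a\Omega^2T)J$, which is the second formula.

Finally, let $a\to0$ with $b$, $d$ and $\rho$ fixed. Then $\psi\to0$ and
$\tan\rho\psi/\tan\psi\to\rho$.
\end{proof}

For Theorem~\ref{thm:ground} we need to compare $F$ with the grounded circuit.
Let
\[
  g(\sigma,\kappa)=\sigma\kappa+\frac{\sigma^2}{a\sigma+b}.
\]

\begin{lem}\label{lem:F}
  For $0<\sigma\le b/a$,
  \[
    \frac{u^\tp\bigl(L+g(\sigma,\kmax)I\bigr)^{-1}u}{1+\rho}\le F(\sigma)
    \le e^{\sigma\tau}\,u^\tp\bigl(L+g(\sigma,\kmin)I\bigr)^{-1}u .
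  \]
\end{lem}

\begin{proof}
Write the matrix that is inverted in $F(\sigma)$ as $H+S$, with $H$ symmetric
and $S$ skew-symmetric. Let
$c_e=\frac12(e^{-\sigma l_{ij}}+e^{-\sigma l_{ji}})$. For real $v$,
\[
  v^\tp Hv=\frac{\sigma^2|v|^2}{a\sigma+b}
  +\sum_{e=\{i,j\}}\Bigl(c_e(v_i-v_j)^2+(1-c_e)(v_i^2+v_j^2)\Bigr).
\]
By convexity, $e^{-\sigma\tau_e}\le c_e\le\frac12(1+e^{-2\sigma\tau_e})$. It
follows that $e^{-\sigma\tau}\le c_e\le1$ and
$e^{-\sigma\tau}\sigma\tau_e\le1-c_e\le\sigma\tau_e$. Therefore
\begin{equation}\label{eq:H}
  e^{-\sigma\tau}\bigl(L+g(\sigma,\kmin)I\bigr)\preceq H
  \preceq L+g(\sigma,\kmax)I .
\end{equation}
Edge $e$ contributes to $H$ a $2\times2$ block $H_e$ with eigenvalues
$1\pm c_e$. It contributes to $S$ a skew block $S_e$ whose entries have
magnitude at most $1-c_e$. Computing in the eigenbasis of $H_e$ gives
\[
  (v^\tp S_ew)^2\le\frac{1-c_e}{1+c_e}\,(v^\tp H_ev)(w^\tp H_ew).
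\]
The coefficient is at most $\tanh(\sigma\tau/2)$, which is at most $\rho$
by~\eqref{eq:conv}. Summing over the edges with the Cauchy--Schwarz inequality
gives $(v^\tp Sw)^2\le\rho\,(v^\tp Hv)(w^\tp Hw)$. Hence
$0\preceq S^\tp H^{-1}S\preceq\rho H$. The symmetric part of $(H+S)^{-1}$ is
$(H+S^\tp H^{-1}S)^{-1}$, so
\[
  \frac{u^\tp H^{-1}u}{1+\rho}\le F(\sigma)\le u^\tp H^{-1}u .
\]
Now apply~\eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ground}]
For $\kappa>0$ let $\mu_\kappa=a\kappa/(1+a\kappa)$ and
$\sigma_\kappa=(b/a)\sqrt{\mu_\kappa}$. Then
$a\sigma_\kappa^2=\kappa(b^2-a^2\sigma_\kappa^2)$, which gives
\begin{equation}\label{eq:choice}
  g(\sigma_\kappa,\kappa)=\frac{b\kappa}{a},\qquad
  \Phi_{\mu_\kappa}=(1-\mu_\kappa)(\kappa N-Q).
\end{equation}
If $\kappa=\kmax$, then $\Phi_{\mu_\kappa}\ge0$ by~\eqref{eq:sums}. The lower
bound follows from~\eqref{eq:master} and Lemma~\ref{lem:F}.

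For the upper bound take $\kappa=\kmin$. We claim that
\begin{equation}\label{eq:Phi}
  \Phi_{\mu_\kappa}\le Q_-+Z,\qquad\text{where}\quad
  Z=\tau P+\frac{4\tau^2}{\pi^2a}\,\nu^2N .
\end{equation}
If $|\nu|\tau\ge\pi/2$, this follows from $\Phi_{\mu_\kappa}\le N/a+Q_-$.
Otherwise every $z_e$ is at most $\pi/4$. Then $1\le2\cos^2z_e$ and
$1-\sinc(2z_e)\le1-\cos2z_e=2\sin^2z_e$. By~\eqref{eq:PQ} and~\eqref{eq:sums},
\[
  \kappa N-Q\le\sum_e\tau_e\Bigl(\bigl(1-\sinc(2z_e)\bigr)X_e^++X_e^-\Bigr)+Q_-
  \le\tau P+Q_-,
\]
which proves~\eqref{eq:Phi}. Also, by Lemma~\ref{lem:id} and~\eqref{eq:conv},
\[
  \frac ba\av{Z}\le\frac{b\tau}{a}J
  +\frac4{\pi^2}\Bigl(\frac{b\tau}{a\cos\psi}\Bigr)^2J\le(2\rho+4\rho^2)J .
\]

Let $0<\eta\le1$, and use~\eqref{eq:master} with $\mu=\eta\mu_\kappa$ and
$\sigma=\sqrt\eta\,\sigma_\kappa$. The function $\Phi_\mu$ is affine in $\mu$
and $\Phi_0=-Q$, so $\Phi_\mu\le Q_-+\eta Z$. This majorant is nonnegative, so
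we may then replace the weight $\nu^2/(\nu^2+\sigma^2)$ by one. Furthermore
$g(\sigma,\kappa)\ge\eta\,g(\sigma_\kappa,\kappa)=\eta b\kappa/a$ and
$\sigma\tau\le2\rho\sqrt\eta$. Lemmas~\ref{lem:Q} and~\ref{lem:F} now give
\[
  \bigl(1-\rho-\eta(2\rho+4\rho^2)\bigr)J
  \le e^{2\rho\sqrt\eta}\,\Gamma(\eta\kappa)
  \le\frac{e^{2\rho\sqrt\eta}}{\eta}\,\Gamma(\kappa).
\]
For $\eta=1$ the coefficient of $J$ is $(1+\rho)(1-4\rho)$. Since
$e^{2\rho}\le(1+\rho)/(1-\rho)$ and $(1-\rho)(1-4\rho)\ge1-5\rho$, we obtain
$(1-5\rho)J\le\Gamma(\kappa)$. For $\eta=(1-\rho)/12$ the coefficient of $J$ is
at least $(1-\rho)/2$, and $e^{2\rho\sqrt\eta}\le e^{2/9}<5/4$. This gives
$J\le30\,\Gamma(\kappa)/(1-\rho)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
By~\eqref{eq:i1} and~\eqref{eq:sums}, $bJ\le(1+a\kmax)V$. By~\eqref{eq:i1} and
Lemma~\ref{lem:Q}, $V\le bJ+ad\tau\sqrt{bJV}$. If $V>bJ$, dividing by $\sqrt V$
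gives $\sqrt V\le(1+ad\tau)\sqrt{bJ}$. If $V\le bJ$, the upper bound is
immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:afm}]
We write the abstract frame model as a perturbation of~\eqref{eq:lin}.
Derivatives are taken from the right. Let
\[
  y(t)=\theta^{\afm}(t)-\theta^{\afm}(0)-\omega^0t\one,\qquad
  \beta^y_{ji}(t)=y_j(t-l_{ji})-y_i(t),\qquad
  r^y_i=\sum_j\beta^y_{ji}.
\]
Then $y=0$ for $t\le0$, and $|\bar\beta^{\afm}_{ji}-\beta^y_{ji}|\le2$. On
$[s_i^k,s_i^{k+1})$ put $\tilde r_i=r_i^k$ and
$q_i(t)=\theta^{\afm}_i(t)-\theta^{\afm}_i(s_i^k)\in[0,p)$. On $[0,s_i^0)$ put
$\tilde r_i=q_i=0$. Integration of $\tilde r_i$ against the local clock gives
\[
  p\sum_{k'<k}r_i^{k'}=\int_0^t\tilde r_i\,(\omega^0+\dot y_i)-\tilde r_i(t)q_i(t)
  \qquad\text{for }t\in[s_i^k,s_i^{k+1}).
\]
So, for as long as the solution exists, it satisfies exactly
\[
  \dot y=u+a(r^y+v)+b\int_0^t(r^y+v'),
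\]
where
\[
  v_i=\tilde r_i-r_i^y-\frac{b\,q_i}{a\omega^0}\,\tilde r_i,\qquad
  v_i'=\tilde r_i-r_i^y+\frac{\dot y_i}{\omega^0}\,\tilde r_i .
\]

Let $G(t)$ be the matrix for which $x(t)=G(t)u$ solves~\eqref{eq:lin} for every
$u$. Then
\[
  y-x=a\dot G*v+bG*v',\qquad \dot y-\dot x=av+a\ddot G*v+b\dot G*v' .
\]
By Theorem~\ref{thm:stab} and its proof, there is $\gamma>0$ such that
$\dot G$, $\ddot G$ and $G-\one\one^\tp/(b\Lambda)$ are $O(e^{-2\gamma t})$.
The limit of $G$ has equal rows, so it cancels in every occupancy. Let
\[
  E=|\dot y-\dot x|+\sum_{j\to i}|\beta^y_{ji}-\bar\beta_{ji}| .
\]
It follows that there is a constant $C_1$ with two properties. First,
$|\dot x|+|r|\le C_1|u|e^{-\gamma t}$. Second, if $K,K'\ge0$ and the function
$K+K'e^{-\gamma t}$ bounds $|v|$ on $[0,t_*]$ and $|v'|$ on $[0,t_*)$, then
$E\le C_1(K+K'e^{-\gamma t})$ on $[0,t_*]$.

Put $w(t)=1+|u|e^{-\gamma t}$ and $C_0=C_1(2+2d\sqrt n)$. Let $t_*\ge0$ be the
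supremum of the times $t$ such that the solution exists on $[0,t)$ and
satisfies there
\begin{equation}\label{eq:boot}
  |\dot y|+|r^y|\le C_0w .
\end{equation}
Since $p\ge1$, we have $w/\omega^0\le(1+1/a)\epsilon$. For small $\epsilon_0$,
inequality~\eqref{eq:boot} therefore keeps the frequencies in
$[\omega^0/2,3\omega^0/2]$. In particular, only finitely many updates occur in
finite time, and if $t_*$ is finite then $y$ extends to $t_*$.

At any finite time $t\le t_*$, the value $\tilde r_i(t)$ is within $2d$ of
$r_i^y(t')$ for some $t'\in[0,t]$ with $t-t'\le4p/\omega^0\le4\epsilon/a$.
By~\eqref{eq:boot}, $|\dot r^y|=O(w)$ before $t_*$, because the latencies are
fixed. Hence
\[
  |\tilde r-r^y|\le2d\sqrt n+O(\epsilon w),\qquad |\tilde r|=O(w).
\]
The factors $bq_i/(a\omega^0)$ and, before $t_*$, $\dot y_i/\omega^0$ are
$O(\epsilon)$. All implied constants depend only on the graph, latencies and
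gains. So for some such constant $C_2$, the function
$2d\sqrt n+C_2\epsilon w$ bounds $|v|$ up to and including $t_*$, and bounds
$|v'|$ before $t_*$. Therefore
\begin{equation}\label{eq:E}
  E(t)\le C_1\bigl(2d\sqrt n+C_2\epsilon w(t)\bigr)
  \qquad\text{for all finite }t\le t_* .
\end{equation}

Choose $\epsilon_0$ so that also $C_2\epsilon_0<1$. If $t_*$ were finite, then
at time $t_*$ we would have
\[
  |\dot y|+|r^y|\le C_1|u|e^{-\gamma t_*}+E<C_0w .
\]
The frequencies set at $t_*$ would then be positive, and would remain constant
for a positive time. Since $r^y$ and $w$ are continuous, \eqref{eq:boot} would
hold beyond $t_*$, which is a contradiction. So $t_*=\infty$. The theorem
follows from~\eqref{eq:E} and $|\bar\beta^{\afm}_{ji}-\beta^y_{ji}|\le2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{res} S.~Lall, C.~Ca\c{s}caval, M.~Izzard and T.~Spalink.
Resistance distance and control performance for bittide synchronization.
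\emph{European Control Conference}, pages 1850--1857, 2022. arXiv:2111.05296.

\bibitem{bms} S.~Lall, C.~Ca\c{s}caval, M.~Izzard and T.~Spalink.
Modeling and control of bittide synchronization.
\emph{American Control Conference}, pages 5185--5192, 2022. arXiv:2109.14111.

\bibitem{center} S.~Lall, C.~Ca\c{s}caval, M.~Izzard and T.~Spalink.
On buffer centering for bittide synchronization. arXiv:2303.11467, 2023.

\bibitem{occ} S.~Lall and T.~Spalink.
Modeling buffer occupancy in bittide systems. arXiv:2410.05432, 2024.

\bibitem{cgo} R.~Cepeda-Gomez and N.~Olgac.
Exhaustive stability analysis in a consensus system with time delay and
irregular topologies. \emph{International Journal of Control},
84(4):746--757, 2011.

\bibitem{cg} R.~Cepeda-Gomez.
The most exigent eigenvalue: guaranteeing consensus under an unknown
communication topology and time delays. arXiv:1508.06851, 2015.

\bibitem{lv} I.~Lestas and G.~Vinnicombe.
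The S-hull approach to consensus.
\emph{IEEE Conference on Decision and Control}, 2007.

\bibitem{munz} U.~M\"unz, A.~Papachristodoulou and F.~Allg\"ower.
Delay robustness in consensus problems.
\emph{Automatica}, 46(8):1252--1265, 2010.

\bibitem{gssm} Y.~Ghaedsharaf, M.~Siami, C.~Somarakis and N.~Motee.
Performance improvement in noisy linear consensus networks with time-delay.
arXiv:1810.08287, 2018.

\bibitem{bjs} L.~Ballotta, M.~R. Jovanovi\'c and L.~Schenato.
Can decentralized control outperform centralized? The role of communication
latency. arXiv:2109.00359, 2021.

\bibitem{marshall} J.~E. Marshall, H.~G\'orecki, A.~Korytowski and K.~Walton.
\emph{Time-Delay Systems: Stability and Performance Criteria with
Applications}. Ellis Horwood, 1992.

\bibitem{bjmp} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra and S.~Patterson.
Coherence in large-scale networks: dimension-dependent limitations of local
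feedback. \emph{IEEE Transactions on Automatic Control}, 57(9):2235--2249, 2012.

\bibitem{hale} J.~K. Hale and S.~M. Verduyn Lunel.
\emph{Introduction to Functional Differential Equations}. Springer, 1993.

\end{thebibliography}

\end{document}
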